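# Lifted Kolmogorov–Arnold Networks and Stable Equation Discovery on Analytic SRB Attractors

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifted zero-depth Kolmogorov–Arnold network (KANDy) models a governing equation as a sum of learned univariate functions of fixed features. Its training data lie on an attractor, which usually has zero volume. We prove that such data can control the model on an open set. Consider any analytic planar diffeomorphism with a compactly supported ergodic Sinai–Ruelle–Bowen (SRB) measure, and any finite library of pairwise independent analytic features. On each compact subset of an open set of full SRB measure, the Lebesgue $L^2$ distance between two networks is at most a constant times their $L^2$ distance on the attractor. The edge functions need only be locally square integrable, so the constant is independent of the spline grid and no regularization is required. The same estimate holds for the classical Lorenz flow with any library of pairwise independent monomials. For analytic diffeomorphisms in any dimension, we prove the corresponding uniqueness theorem for continuous edges, provided that the SRB measure is hyperbolic and gives no mass to analytic hypersurfaces.

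## Introduction

Equation discovery seeks a law that remains valid beyond the recorded states, although a long trajectory of a dissipative system samples only its attractor. Sparse regression [1] handles this by searching a finite-dimensional space of formulas. Kolmogorov–Arnold networks (KANs) [2] replace coefficients by learned functions, so their search space becomes infinite-dimensional as the spline grid is refined.

Slote, Fish and Bollt [3] combine the two ideas in KANDy. They fix lifted features $\Phi_1,\dots,\Phi_N$, such as $x,y,z,xy,xz$, and fit each component of the law by

$$K\psi(x)=\sum_{j=1}^N\psi_j(\Phi_j(x)). \tag{1}$$

They regard the inverse problem as ill-posed and caution that large libraries may not be identifiable. Nevertheless, their Lorenz model behaves correctly from initial states outside the training distribution. Panahi et al. [4], in contrast, obtain KANs that reproduce an attractor and its statistics with different equations. This leaves a basic question: does a small training error force a model of the form (1) to be close to the true law off the attractor?

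Analytic continuation does not answer it, because the edges $\psi_j$ are arbitrary. Along a short arc on which the features are monotone, one edge can cancel all the others. A planar strange attractor is made of such arcs, and any identification must use their transverse fractal arrangement.

### Recent Work

The closest result is that of Shumaylov et al. [5]. They show that a chaotic attractor of dimension greater than $n-1$ determines an *analytic* vector field, and that a *continuous* field is determined only on the closure of the trajectory. They also bound the least-squares error on the attractor for finite-dimensional classes, and use regularization for infinite-dimensional ones. Tran and Ward [6] treat polynomial systems. Göring et al. [7] study obstructions to generalization outside the observed domain.

In statistics, (1) is an additive model, and cancellation between its terms is called concurvity [8]. The classical stability inequality of Stone [9] assumes a joint density bounded above and below. Dong and Ma [10] study additive extrapolation under discrete and Gaussian designs. These hypotheses fail on a strange attractor.

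Exact identities $K\psi=0$ on *open sets* are the abelian relations of web geometry. We borrow Abel's method of converting them into differential equations [11]. The regularity theory of functional equations [12] likewise concerns equations that hold on open sets.

### Our Contribution

We obtain three results for analytic systems with ergodic hyperbolic SRB measures and pairwise independent analytic features.

1. For planar maps and every such library, the training error controls the model on an open set, with a Lipschitz bound. It also controls the individual edges, up to analytic identities of the library (Theorem 1).
2. The same holds for maps and flows in any dimension if the features are pairwise independent along unstable leaves and the measure charges no analytic hypersurface. We verify both conditions for the Lorenz system with monomial features (Theorem 4).
3. For maps in any dimension, the hypersurface condition alone gives uniqueness among continuous edges (Theorem 3).

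The features are not assumed generic, and the dynamics need not be uniformly hyperbolic.

## Mathematical Background

### Chaotic Systems and SRB Measures

Let $\mathcal U\subset\mathbb R^n$ be open and connected. A *system* is either an analytic diffeomorphism $f$ of $\mathcal U$ onto an open set, or the flow of an analytic vector field on $\mathcal U$. We call it *chaotic with measure $\mu$* if:

- $\mu$ is an ergodic invariant probability measure with compact support $\Lambda\subset\mathcal U$;
- some Lyapunov exponent is positive, and none is zero apart from the flow direction;
- $\mu$ is SRB, meaning that its conditional measures on unstable manifolds are absolutely continuous.

For planar maps, an SRB measure with a positive exponent automatically has a negative one. The *leaf* $W(x)$ is the unstable manifold of $x$. For a flow, it is the union of the unstable manifolds along the orbit of $x$. We use the following standard results.

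**(P1)** Almost every leaf is a connected immersed analytic manifold contained in $\Lambda$. The conditional measures on local leaves have positive continuous densities [13, 14, 15]. Hence a Borel set is $\mu$-null exactly when it has zero volume in almost every leaf. Moreover, almost all of $\Lambda$ is covered by countably many measurable families of disjoint, analytically parametrized cubes in leaves. On each family, $\mu$ is comparable to the product of a transverse measure and Lebesgue measure.

**(P2)** The entropy of $\mu$ is the sum of its positive exponents [15], and so is positive.

**(P3)** For a map, there is a hyperbolic periodic orbit $\mathcal O$ such that, for almost every $x$, the manifold $W^u(x)$ has a transverse intersection with $W^s(\mathcal O)$, and $W^s(x)$ has one with $W^u(\mathcal O)$ [16, 17].

It follows that $\Lambda=\overline{W^u(\mathcal O)}$. The inclination lemma gives $W^u(\mathcal O)\subset\Lambda$, and $W^u(\mathcal O)$ contains a point whose forward orbit is asymptotic to a dense orbit.

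### Thick Measures

We call $\mu$ *thick* if it gives zero mass to the zero set of every nonzero analytic function on a connected open set. This holds whenever the lower pointwise dimension exceeds $n-1$ almost everywhere. Lemma 7 shows that it is automatic for chaotic planar maps and chaotic flows in $\mathbb R^3$.

## Methods

### Zero-depth Architecture and Lifted Features

A *library* consists of $N\ge2$ analytic functions $\Phi_j:\mathcal U\to\mathbb R$ that are *pairwise independent*:

$$d\Phi_i\wedge d\Phi_j\not\equiv0\qquad(i\ne j).$$

The number $N$ may be much larger than $n$. The library is *leafwise independent* if, for $\mu$-almost every $x$, none of these two-forms vanishes on $T_xW(x)$.

An *edge tuple* $\psi=(\psi_1,\dots,\psi_N)$ consists of locally square integrable Borel functions on $\mathbb R$. The map $K$ in (1) is linear, so every estimate for $K\psi$ applies to the difference of two models. A tuple $\theta$, possibly defined only on sets of feature values of full measure, is *null* if $K\theta=0$ $\mu$-almost everywhere. Constants summing to zero are null. So is the identity $\log|x|+\log|y|-\log|xy|=0$, when these features are present.

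### Separating the Edges

Moving from one unstable curve to another at distance $h$ shifts each feature by a different multiple of $h$. At frequency $1/h$, the edges therefore acquire different phases, and $N$ suitably spaced curves separate them. We show that positive entropy supplies such curves at every small scale, with a uniform amount of measure.

Low frequencies are controlled by curves accumulating on a periodic unstable manifold. They give an approximate ordinary differential equation for the edges. Combining the two frequency ranges removes any need for an a priori bound on $\psi$.

In higher dimensions the accumulating leaves approach at several rates. There we use their full asymptotic expansion and an algebraic elimination argument. The details are in the appendix.

## Results

### Stable Equation Discovery

Norms over subsets of $\mathbb R$ or $\mathbb R^n$ refer to Lebesgue measure.

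**Theorem 1.** *Consider a chaotic system with measure $\mu$ and a library $\Phi$. Assume that either*

- *(a) the system is a planar map, or*
- *(b) the library is leafwise independent.*

*Then there are open sets $O_j\subset\Phi_j(\Lambda)$, with $\mu(\Phi_j^{-1}O_j)=1$, for which the following hold.*

*(i) For any compact sets $D_j\subset O_j$, there are a constant $C$ and a finite-dimensional space $V$ of null tuples, analytic on the $O_j$, such that every edge tuple satisfies*

$$\min_{\theta\in V}\sum_j\|\psi_j-\theta_j\|_{L^2(D_j)}\le C\|K\psi\|_{L^2(\mu)}.$$

*(ii) Suppose that $\mu$ is thick, as it always is in case (a). Let $\Omega$ be the union of those components of*

$$\{x\in\mathcal U:\ \Phi_j(x)\in O_j\text{ and }d\Phi_j(x)\ne0\text{ for all }j\} \tag{2}$$

*that meet $\Lambda$. Then $\Omega$ is open and $\mu(\Omega)=1$. For every compact $D\subset\Omega$, there is a constant $C_D$ such that every edge tuple satisfies*

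$$\|K\psi\|_{L^2(D)}\le C_D\|K\psi\|_{L^2(\mu)}. \tag{3}$$

*In case (a), each set $\Phi_j(\Lambda)\setminus O_j$ is countable.*

The right side of (3) may see only a set of dimension slightly greater than one. The left side can be taken over a ball. Ordinary least squares inherits this estimate.

**Corollary 2.** *In the setting of Theorem 1(ii), suppose that a component $F$ of the map or vector field equals $K\psi^*$, with continuous edges. Let $S$ be a finite-dimensional space of continuous edge tuples. Let $\psi^T\in S$ minimize the mean squared error against $F$ along a noise-free trajectory of length $T$. For $\mu$-almost every initial state,*

$$\limsup_{T\to\infty}\|K\psi^T-F\|_{L^2(D)}\le C_D\min_{\psi\in S}\|K\psi-F\|_{L^2(\mu)}.$$

The constant does not depend on $S$. With $C^{k+1}$ true edges and splines of degree $k$ on $G$ equal intervals, the limiting error off the attractor is $O(G^{-k-1})$, the univariate approximation rate.

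### Discrete Dynamical Systems

Theorem 1(a) applies, with every library, to the Hénon maps for the positive-measure parameter set of Benedicks and Young [18]. It applies to any other Hénon or Ikeda map that has a compactly supported ergodic SRB measure. We do not assert that such a measure exists at the parameters simulated in [3].

For maps in higher dimensions, uniqueness holds without leafwise independence.

**Theorem 3.** *Let $f$ be a chaotic map in any dimension with thick measure $\mu$, and let $\Phi$ be any library. There are open sets $O_j\subset\Phi_j(\Lambda)$, with $\Phi_j(\Lambda)\setminus O_j$ countable, such that the following holds. If the $\psi_j$ are continuous and $K\psi=0$ on $\Lambda$, then each $\psi_j$ is analytic on $O_j$. Moreover, $K\psi=0$ on the open set $\Omega$ defined from (2), and $\mu(\Omega)=1$.*

Almost every trajectory is dense in $\Lambda$. Two continuous KANDy models that agree along one such trajectory therefore agree on $\Omega$.

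For the coordinate library $\Phi_j=x_j$, the theorem shows that each $\psi_j$ is locally constant off a countable set. If the coordinate ranges are intervals, continuity makes each $\psi_j$ constant. In that case one trajectory determines the model on the entire bounding box of the attractor.

### Continuous Dynamical Systems

The classical Lorenz field is

$$X=\big(\sigma(y-x),\ rx-y-xz,\ xy-\beta z\big),\qquad(\sigma,r,\beta)=(10,28,8/3).$$

It is chaotic in our sense. Its SRB measure is supported on the whole attractor, which contains the origin [19, 20].

**Theorem 4.** *For this flow, every library of pairwise independent monomials is leafwise independent. Hence both parts of Theorem 1 and Corollary 2 apply.*

*For the library $(x,y,z,xy,xz,yz)$, every analytic null tuple locally has edges of the form $a\log|s|+b$. A model with $C^2$ edges that fits the field exactly along a dense trajectory has the true linear edges on their observed ranges, up to additive constants.*

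## Discussion

Under the hypotheses of Theorem 1, refining the spline grid does not degrade the stability of discovery. Enlarging the library may increase the constant and introduce identities among the edges, but those identities do not change the law on $\Omega$. This supports the zero-depth design of [3]. It does not conflict with [4], since our features are fixed and the models being compared have the form (1).

Three examples explain the restrictions.

- **Chaos cannot simply be omitted.** On a limit cycle $x^2+y^2=1$, the model $h(x^2)-h(1-y^2)$ vanishes for every function $h$.
- **Thickness cannot be omitted from Theorem 3.** Add a coordinate $z\mapsto z/2$ to a chaotic planar map. Then $h(x)-h(x+z)$ vanishes on the attractor.
- **Exceptional feature values can occur.** With $s_+=\max(s,0)$, the model $x_++(xy)_+-(x+xy)_+$ vanishes for $y>0$ but not everywhere. Its edges are not analytic at zero.

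Our constants are not explicit, and $\Omega$ need not contain every point of $\Lambda$. We do not treat noisy state measurements. We also leave open whether (3) holds under the hypotheses of Theorem 3.

## Appendix: Proofs

### The Local Estimate

A *box* $J$ is a product of bounded open intervals $J_1,\dots,J_N$. Write $\|\psi\|_{L^2(J)}^2=\sum_j\|\psi_j\|_{L^2(J_j)}^2$, and similarly for $H^{-1}$, the dual of $H_0^1$. The box is *good* for a measure $\lambda$ if:

- **(G1)** $\|\psi\|_{L^2(J)}\le C\big(\|K\psi\|_{L^2(\lambda)}+\|\psi\|_{H^{-1}(J)}\big)$ for all $\psi$.
- **(G2)** If $\psi^k\to\theta$ in $L^2(J)$ and $\|K\psi^k\|_{L^2(\lambda)}\to0$, then each $\theta_j$ is analytic on $J_j$.

Goodness is preserved by analytic reparametrization of the individual features.

**Proposition 5.** *Let $I=[-1,1]$, and let the $\Phi_j$ be analytic near $I\times\{0\}\subset\mathbb R^2$. Suppose that $\Phi_j(t,0)=t$ and that the numbers $c_j(t)=\partial_y\Phi_j(t,0)$ are distinct for each $t\in I$. Let $\lambda$ be a finite measure. Suppose there are constants $A\ge1$ and $C_r$ such that, for every small $\rho>0$, some probability measure $\nu_\rho$ on smooth functions $g:I\to\mathbb R$ satisfies:*

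- ***(R1)** Almost surely, $|g|\ge\rho^A$ on $I$ and $\|g\|_{C^r}\le C_r\rho$ for every $r$.*
- ***(R2)** $\iint H(t,g(t))\,dt\,d\nu_\rho(g)\le\rho^{-A}\int H\,d\lambda$ for every Borel $H\ge0$.*
- ***(R3)** For each $0<h\le\rho^A$, there is a random tuple $(g_1,\dots,g_N)$ whose marginal laws are at most $\rho^{-A}\nu_\rho$, with $\rho^Ah\le|g_i-g_l|\le h$ on $I$ for $i\ne l$.*

*Then every box whose sides have a common point, and have closures in $(-1,1)$, is good for $\lambda$.*

*Proof.* Put

$$U=K\psi,\qquad\varepsilon=\|U\|_{L^2(\lambda)},\qquad\omega=\|\psi\|_{H^{-1}(J)}.$$

Let $I_\rho=[-1+\rho,1-\rho]$ and $E(\rho)^2=\sum_j\|\psi_j\|_{L^2(I_\rho)}^2$. Throughout, $\rho$ is small, and in particular every $J_j\subset I_{5\rho}$. The constants $C$ and $B$ may increase from line to line. They do not depend on $\psi$ or on the small parameters.

*Step 1: an approximate differential equation.* The distributions $U_m=\partial_y^mU(\cdot,0)$, defined by the chain rule, have the form

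$$U_m=\sum_jc_j^m\psi_j^{(m)}+\text{lower-order terms},$$

with analytic coefficients. We claim that there are constants $A_m$ such that, for smooth $\chi$ supported in $I_{2\rho}$ and $0<\delta\le\rho^2$,

$$|\langle U_m,\chi\rangle|\le C\big(\delta^{-A_m}\varepsilon+\delta E(\rho)\big)\|\chi\|_{C^{m+1}}. \tag{4}$$

By (R2) for $\nu_\delta$, choose $g$ satisfying (R1) with $\|U(\cdot,g(\cdot))\|_{L^2(I)}\le\delta^{-A}\varepsilon$. Taylor's formula gives

$$U(t,g(t))=\sum_{k\le m}\frac{g^k}{k!}U_k+g^{m+1}R,\qquad R=\int_0^1\frac{(1-s)^m}{m!}(\partial_y^{m+1}U)(t,sg(t))\,ds.$$

The maps $t\mapsto\Phi_j(t,sg(t))$ are close to the identity in $C^{m+2}$ and send $I_{2\rho}$ into $I_\rho$. Integration by parts therefore yields

$$|\langle R,\chi\rangle|\le CE(\rho)\|\chi\|_{C^{m+1}}.$$

This bound also extends Taylor's formula from smooth edges to $L^2$ edges.

Test the formula against $g^{-m}\chi$. The left side contributes at most $C\delta^{-A(m+1)}\varepsilon\|\chi\|_\infty$. The remainder contributes at most $C\delta E(\rho)\|\chi\|_{C^{m+1}}$. For $k<m$, (R1) gives $\|g^{k-m}\|_{C^m}\le C\delta^{-b}$ for some $b$. Apply (4) inductively to these terms, with $\delta^{b+1}$ in place of $\delta$. This proves (4).

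The Vandermonde matrix $(c_j^m)_{0\le m<N}$ is invertible on $I$. Applying its inverse to the vector $(\partial_t^{N-1-m}U_m)_{m<N}$ defines an operator

$$L\psi=\psi^{(N-1)}+\sum_{k<N-1}M_k(t)\psi^{(k)}$$

with analytic matrix coefficients. By (4),

$$|\langle L\psi,\chi\rangle|\le C\big(\delta^{-B}\varepsilon+\delta E(\rho)\big)\|\chi\|_{C^N}. \tag{5}$$

Let $\theta^i$ be a basis of $\ker L$. These solutions remain independent on $\bigcap_jJ_j$, so they have dual test functions $\chi^i$ supported there. For a vector test function $\chi$ supported in $I_{4\rho}$, solve

$$L^*\tilde\chi=\chi-\sum_i\langle\theta^i,\chi\rangle\chi^i$$

with zero Cauchy data at $-1$. The right side annihilates $\ker L$, so Green's formula gives zero Cauchy data at $1$ as well. Thus $\tilde\chi$ is supported in $I_{4\rho}$, and $\|\tilde\chi\|_{C^N}\le C\|\chi\|_{C^1}$. From (5),

$$|\langle\psi,\chi\rangle|\le C\big(\delta^{-B}\varepsilon+\delta E(\rho)+\omega\big)\|\chi\|_{C^1}. \tag{6}$$

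*Step 2: high frequencies.* We treat $\psi_1$; the other edges are treated in the same way. Use $\nu=\nu_{\rho^2}$ and change coordinates to $(\Phi_1,y)$, so that $\Phi_1(t,y)=t$. The curves remain graphs over $I_\rho$ and keep their properties up to constants.

Fix a small $\eta>0$. For dyadic $h\le\rho^{2A}$, (R3) supplies a random tuple with

$$\rho^Bh\le|g_i-g_l|\le\eta h.$$

Put $y_i=g_i-g_1$. Interpolation with the $C^3$ bound gives $|y_i'|\le Ch^{2/3}$.

Let $u_g(t)=U(t,g(t))$ and $w_j(t)=\psi_j(\Phi_j(t,g_1(t)))$. Note that $w_1=\psi_1$, whatever tuple is drawn. The implicit function theorem gives

$$u_{g_i}(t)=\sum_jw_j(t+v_{ij}(t)),\qquad v_{ij}=b_jy_i+O(h^2),\qquad|v_{ij}'|\le Ch^{2/3}.$$

Here $b_j=\partial_y\Phi_j/(\partial_t\Phi_j+g_1'\partial_y\Phi_j)$, evaluated on the graph of $g_1$. These functions are bounded and uniformly separated from each other.

Fix a real $\varphi\in C_c^\infty(-1,1)$ of unit $L^2$ norm, and put $\ell=h^{2/3}$. For $\xi\in\Xi_h=\{h^{-1}\le|\xi|<2h^{-1}\}$, define

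$$W_hw(t,\xi)=\ell^{-1/2}\int w(s)\,\varphi\Big(\frac{s-t}{\ell}\Big)e^{-\mathrm i\xi(s-t)}\,ds.$$

In $W_h[w_j(\cdot+v_{ij})]$, substitute $s'=s+v_{ij}(s)$. The Jacobian is $1+O(h^{2/3})$, and the window changes by $O(h/\ell)=O(h^{1/3})$. The phase $\xi v_{ij}$ varies across the window by $O(h^{-1}h^{2/3}\ell)=O(h^{1/3})$. Put $z_i=\xi y_i(t)$. For $t\in I_{3\rho}$, Cauchy–Schwarz gives

$$W_hu_{g_i}=\sum_je^{\mathrm ib_jz_i}W_hw_j+O\Big(h^{1/3}\sum_j\|w_j\|_{L^2(t-2\ell,t+2\ell)}\Big). \tag{7}$$

The quotient

$$\frac{\det(e^{\mathrm ib_jz_i})}{\prod_{i<l}(z_l-z_i)(b_l-b_i)}$$

is entire in $(b,z)$. Expanding the exponentials shows that it equals a nonzero constant at $z=0$. We have $|z_i|\le2\eta$ and $|z_i-z_l|\ge\rho^B$. So, for small fixed $\eta$, the matrix in (7) has an inverse of norm at most $\rho^{-B}$.

Choose a cutoff $\beta$ supported in $I_{4\rho}$, equal to one on $I_{5\rho}$, with $0\le\beta\le1$ and $|\beta'|\le C/\rho$. The transform $W_h(\beta\psi_1)$ vanishes for $t\notin I_{3\rho}$. It differs from $\beta(t)W_h\psi_1$ by at most $C(\ell/\rho)\|\psi_1\|_{L^2(t-\ell,t+\ell)}$.

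Solve (7) for $W_h\psi_1$, square, integrate, and take expectations. The error carries a factor $h^{2/3}|\Xi_h|\ell=O(h^{1/3})$, so

$$\|W_h(\beta\psi_1)\|_{L^2(\mathbb R\times\Xi_h)}^2\le\rho^{-B}\Big(\int\|W_h(\mathbf 1_{I_{2\rho}}u_g)\|_{L^2(\mathbb R\times\Xi_h)}^2\,d\nu(g)+h^{1/3}E(\rho)^2\Big). \tag{8}$$

Fix a dyadic $h_0\le\rho^{2A}$. By Plancherel's theorem,

$$\sum_{h\le h_0}\|W_hw\|_{L^2(\mathbb R\times\Xi_h)}^2=\frac1{2\pi}\int|\hat w(\zeta)|^2\sum_{h\le h_0}\int_{\Xi_h}\ell\,|\hat\varphi(\ell(\xi-\zeta))|^2\,d\xi\,d\zeta.$$

The inner sum is bounded. Indeed, each term is at most $2\pi$, and it is $O(h)$ unless $1/2\le h|\zeta|\le4$. For $|\zeta|\ge1/h_0$, the term with $\zeta\in\Xi_h$ is bounded below. The measure $\nu$ does not depend on $h$, so summing (8) and using (R2) gives

$$\|\widehat{\beta\psi_j}\|_{L^2(|\zeta|\ge1/h_0)}\le\rho^{-B}\big(\varepsilon+h_0^{1/6}E(\rho)\big). \tag{9}$$

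*Step 3: absorption.* For $|\zeta|<1/h_0$, apply (6) to $\beta e^{-\mathrm i\zeta t}$ in each component. Together with (9), this yields

$$E(5\rho)\le\rho^{-B}\big(\varepsilon+h_0^{1/6}E(\rho)\big)+Ch_0^{-3/2}\big(\delta^{-B}\varepsilon+\delta E(\rho)+\omega\big).$$

Take $\delta=h_0^2$, with $h_0$ comparable to a sufficiently high fixed power of $\rho$. For some $B'$ and all small $\rho$,

$$E(5\rho)\le\rho^{-B'}(\varepsilon+\omega)+\rho E(\rho).$$

Iterate along $\rho_k=5^{-k}\rho_0$. The products $\rho_1\cdots\rho_k$ decay faster than any exponential, and $E(0)<\infty$. Hence

$$E(\rho_0)\le C(\rho_0)(\varepsilon+\omega)$$

for every small $\rho_0$. This proves (G1).

Applied to differences, the last inequality shows that a sequence as in (G2) converges in every $L^2(I_\rho)$. Let $k\to\infty$ and then $\delta\to0$ in (5). The limit satisfies $L\theta=0$, so it is analytic. ∎

### From Local to Global

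**Lemma 6.** *Let $J^1,J^2,\dots$ be good boxes for $\mu$, and put $O_j=\bigcup_iJ_j^i$. Suppose that each measure $(\Phi_j)_*\mu$ is absolutely continuous and gives $O_j$ full mass. Then conclusion (i) of Theorem 1 holds.*

*Proof.* Work in the space of tuples for which $\varepsilon(\psi)=\|K\psi\|_{L^2(\mu)}$ is finite. The embedding $L^2\to H^{-1}$ is compact. Hence (G1) gives finite-rank linear maps $\pi_i$ with

$$\|\psi\|_{L^2(J^i)}\le C_i\big(\varepsilon(\psi)+|\pi_i\psi|\big). \tag{10}$$

Put $\Pi_m=(\pi_1,\dots,\pi_m)$. On its range, define the seminorm

$$p_m(v)=\inf\{\varepsilon(\psi):\Pi_m\psi=v\},$$

and let $Z_m$ be its kernel. The projections of $Z_{m'}$ into $Z_m$ decrease with $m'$, so they stabilize at a subspace $Z_m^\infty$. The projections $Z_{m+1}^\infty\to Z_m^\infty$ are onto.

Extend any $v\in Z_m^\infty$ to a compatible sequence $v_k\in Z_k^\infty$. Choose $\psi^k$ with $\Pi_k\psi^k=v_k$ and $\varepsilon(\psi^k)<1/k$. By (10), this sequence converges on every box. Its limit $\theta_v$ is analytic by (G2).

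A subsequence converges Lebesgue-almost everywhere on each $O_j$. Absolute continuity then shows that $\theta_v$ is null. Make these choices on a basis of $Z_m^\infty$ and extend linearly. Passing to the limit in (10), we get

$$\|\psi-\theta_v\|_{L^2(J^i)}\le C_i\big(\varepsilon(\psi)+|\Pi_m\psi-v|\big)\qquad(i\le m).$$

Choose $m$ so that the sides of the first $m$ boxes cover the sets $D_j$. Choose $m'$ so that $Z_{m'}$ projects onto $Z_m^\infty$. In finite dimensions,

$$\operatorname{dist}(\Pi_{m'}\psi,Z_{m'})\le Cp_{m'}(\Pi_{m'}\psi)\le C\varepsilon(\psi).$$

Projecting gives $v\in Z_m^\infty$ with $|\Pi_m\psi-v|\le C\varepsilon(\psi)$. Take $V=\{\theta_v:v\in Z_m^\infty\}$. ∎

### Geometry of the Attractor

**Lemma 7.** *If the leaves of a chaotic system have codimension one, then $\mu$ is thick.*

*Proof.* The zero set of a nonzero analytic function has $\sigma$-finite $(n-1)$-dimensional measure. It therefore has positive volume in only countably many leaves. If it had positive $\mu$-measure, (P1) and ergodicity would force $\mu$ to be carried by countably many leaves.

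Then $\mu$ would have a density $p$ with respect to leaf volume. Writing $f$ for the time-one map in the case of a flow, invariance gives $p(f^kx)\operatorname{Jac}_k(x)=p(x)$. The leafwise Jacobian tends to infinity, so $p(f^kx)\to0$ almost everywhere. This contradicts Poincaré recurrence. ∎

For the next two lemmas, $f$ is a chaotic planar map. Fix $\chi>0$ smaller than the absolute values of the exponents, and a small $\epsilon_0<\chi/2$. Pesin theory [13] gives a constant $C$ with the following property. For every small $r$, there are affine coordinates and a compact set $\mathcal P\subset[-r/2,r/2]^2$ of positive measure such that:

- The local unstable curve of each $x\in\mathcal P$ is a graph over $[-r,r]$ with slope at most one. It lies in $\Lambda$ and depends $C^1$-continuously on $x$.
- Two points on this curve satisfy $|f^{-k}z-f^{-k}z'|\le Ce^{-\chi k}|z-z'|$.
- Along $x_k=f^{-k}x$, there are maximum norms adapted to $E^s\oplus E^u$, with $C^{-1}|v|\le|v|_k\le Ce^{\epsilon_0k}|v|$.
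- In these norms, $Df^{-1}(x_k)$ expands $E^s$ by a factor $\alpha_k\ge e^\chi$ and has norm at most $e^{-\chi}$ on $E^u$. Vertical vectors at $x$ lie in the cone $|v^u|_0\le|v^s|_0$.

Label the curves $\gamma_a$ by their height $a$ above $0$, and let $a(x)$ be the label of $x\in\mathcal P$.

**Lemma 8.** *For small $r$, the vertical distance between $\gamma_a$ and $\gamma_b$ is everywhere comparable to $|a-b|$, with uniform constants.*

*Proof.* This is a bounded distortion argument. Take $x\in\mathcal P\cap\gamma_a$. Let $z(t)$ and $z'(t)$ be the points of the two curves above $t$, and put

$$v_k(t)=f^{-k}z'(t)-f^{-k}z(t),\qquad d(t)=|v_0(t)|,\qquad\pi_k=\alpha_0\cdots\alpha_{k-1}.$$

Assume that $d=\max_td(t)>0$. We have $v_{k+1}=(Df^{-1}(x_k)+R_k)v_k$, where, in the adapted norms,

$$\|R_k\|\le Ce^{\epsilon_0k}\big(re^{-\chi k}+|v_k|\big).$$

As long as $\sum_{i<k}\|R_i\|$ is small, the vectors remain in the stable cone and $|v_k(t)|_k\asymp d(t)\pi_k$.

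Fix a small $\eta$, and let $k$ be the first index with $d\pi_ke^{\epsilon_0k}\ge\eta$. This quantity grows at least geometrically. By induction, the sum of the errors before time $k$ is at most $C(r+\eta)$. So the comparison holds at time $k$ for every $t$.

If $d(t)=d$, then $|v_k(t)|_k\ge c\eta e^{-\epsilon_0k}$. For any $s$, contraction along both curves gives

$$|v_k(t)-v_k(s)|_k\le Cre^{(\epsilon_0-\chi)k}.$$

For $r$ small compared with $\eta$, this is at most half of $|v_k(t)|_k$. Hence $d(s)\ge cd$. ∎

The next lemma remains valid, with the same proof, after $\mathcal P$ is replaced by any subset of positive measure. Let $\nu$ be the normalized image of $\mu|_{\mathcal P}$ under $x\mapsto a(x)$.

**Lemma 9.** *There are constants $C$ and $L$ such that, for every small $\delta$, some random tuple $(a_1,\dots,a_N)$ has marginal laws at most $C\nu$ and satisfies*

$$\delta/L\le|a_i-a_l|\le\delta\qquad(i\ne l).$$

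*Proof.* Let $h_\mu>0$ be the entropy, and let the integer $M\ge2$ be a Lipschitz constant of $f^{-1}|_\Lambda$. Let $\tau(x)$ be the least $k\in[0,T_0]$ with $f^{-k}x\in\mathcal P$, and put $\tau=\infty$ if there is none. By ergodicity, we can choose $T_0$ so that

$$2\mu(\tau=\infty)\log M\le h_\mu/4.$$

For $T\ge T_0$, put $L=M^T$. Define four random variables on $(\Lambda,\mu)$:

- $X$ and $Y$ are the squares of the $\delta$-grid containing $x$ and $f^{-T}x$.
- $Z_0$ and $Z$ are the intervals of the $\delta$-grid and the $\delta/L$-grid containing $a(f^{-\tau}x)$. Both take a dummy value when $\tau=\infty$.

The conditional entropy $H(Y|X)$ is at least the entropy of $f^{-T}$ relative to the grid. The latter tends to $Th_\mu$ as $\delta\to0$ [21, Theorem 8.3]. Thus, for small $\delta$,

$$\tfrac34Th_\mu\le H(\tau)+H(Z_0|X,\tau)+H(Z|Z_0)+H(Y|X,\tau,Z). \tag{11}$$

We bound three of these terms with constants independent of $T$ and $\delta$. First, $H(\tau)\le C$. Given $X$ and a finite $\tau$, the point $f^{-\tau}x$ is known to within $C\delta$. By Lemma 8, so is its label, and hence $H(Z_0|X,\tau)\le C$.

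Suppose that $Z$ is also given. Two possible values of $f^{-\tau}x$ are then joined by an unstable arc of length at most $C\delta$ and a vertical jump of length at most $C\delta/L$. Under $f^{-(T-\tau)}$, both displacements remain at most $C\delta$. So $Y$ has boundedly many possible values. When $\tau=\infty$, it has at most $CM^{2T}$ values given $X$. Therefore the last term in (11) is at most $C+Th_\mu/4$.

It follows that $H(Z|Z_0)\ge Th_\mu/2-C$. Fix $T$ so that this exceeds $\log(2N)+2$.

Call a subinterval *heavy* if its conditional probability within its $\delta$-interval is at least $L^{-2}$. An interval with fewer than $2N$ heavy subintervals has conditional entropy at most

$$\log(2N)+L^{-1}\log L\le\log(2N)+1.$$

Every interval has conditional entropy at most $\log L$. Hence the intervals with at least $2N$ heavy subintervals have total probability at least $1/\log L$.

Draw one of these intervals in proportion to its probability. Select $N$ pairwise nonadjacent heavy subintervals, and draw $a_i$ from the conditional law on the $i$-th. The required separation holds, and each marginal is at most $L^2(\log L)(T_0+1)\nu$. ∎

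**Coordinates at a saddle.** Now let $f$ be a chaotic map in any dimension, with $u$ positive exponents. Take $q\in\mathcal O$ from (P3), and let $\hat f=f^p$, where $p$ is its period. Choose analytic coordinates $(t,y)\in\mathbb R^u\times\mathbb R^{n-u}$ in which the local unstable and stable manifolds of $q$ are $\{y=0\}$ and $\{t=0\}$. After a dilation, $\hat f$ is holomorphic on a large complex ball and as close as we wish to its linear part. We use norms adapted to that linear part.

Let $\mathcal B$ be the unit ball in the space of bounded holomorphic maps from $\{|t|<2\}\subset\mathbb C^u$ to $\mathbb C^{n-u}$. The usual graph transform $\mathcal G$ of $\hat f$ is a holomorphic contraction of $\mathcal B$, with some constant $\kappa<1$, and $\mathcal G0=0$. On real graphs, it also contracts the supremum distance over the real unit ball.

Since $\mathcal Gg$ depends only on the restriction of $g$ to a smaller ball, $D\mathcal G(0)$ is compact by Montel's theorem. By the inclination lemma for the complexification, every analytic $u$-disc crossing $W^s(\mathcal O)$ transversally has a forward image containing the real graph of an element of $\mathcal B$.

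We will use two further observations.

**(S1)** If $\mu$ is thick, no nonzero analytic function on $\mathcal U$ vanishes on an open piece of $W^u(\mathcal O)$. Otherwise it would vanish on some $\overline{W^u(f^iq)}$. These finitely many closures cover $\Lambda$ and are permuted by $f$, so each has positive measure.

**(S2)** The forward images of the real ball $\{|t|\le1,\ y=0\}$ cover $W^u(\mathcal O)$. Replacing $\Phi$ by $\Phi\circ f^k$ does not change its law under $\mu$. Also, $\Phi_j(W^u(\mathcal O))$ is a finite union of intervals that is dense in $\Phi_j(\Lambda)$, so it omits only finitely many points of that set.

### Proof of Theorem 1

*Case (a).* By Lemma 7, $\mu$ is thick. By (P3) and backward recurrence to $\mathcal P$, a positive-measure set of the curves $\gamma_a$ cross $W^s(\mathcal O)$ transversally. Almost all of them are disjoint from $W^u(\mathcal O)$, since typical backward orbits are dense in $\Lambda$.

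Restrict $\mathcal P$ to curves close to one such curve, keeping positive measure. By the inclination lemma and Lemma 8, a fixed iterate $f^{k_0}(\gamma_a)$ then contains a graph $g_a$ over $I$ in the saddle chart, with

$$|g_a|\ge c,\qquad|g_a-g_b|\le C|a-b|.$$

Restrict again so that these graphs extend holomorphically, with a common bound, to a common disc about $t=0$. After increasing $k_0$, we have $g_a\in\mathcal B$. By (P1), we may also assume that the $\nu$-average of arc length on the $\gamma_a$ is at most $C\mu$.

Put $g_{a,m}=\mathcal G^mg_a$. For $m\ge1$, the following hold on $I$:

$$\|g_{a,m}\|_{C^r}\le C_r\kappa^m,\qquad|g_{a,m}|\ge e^{-Cm},$$

$$e^{-Cm}|a-b|\le|g_{a,m}-g_{b,m}|\le C|a-b|,$$

$$\iint H(t,g_{a,m}(t))\,dt\,d\nu(a)\le e^{Cm}\int H\,d\mu\qquad(H\ge0).$$

The first line follows from Cauchy's estimates and the fact that $\hat f$ multiplies $y$ by a nonvanishing factor. The second follows from Lemma 8, the Lipschitz bound for $f^{-1}$, and the contraction of the graph transform. The third follows from invariance of $\mu$, because $f^{k_0+pm}$ expands length by at most $e^{Cm}$.

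Given $\rho$, take the least $m$ with $\kappa^m\le\rho$, and let $\nu_\rho$ be the law of $g_{a,m}$. These estimates give (R1) and (R2). Lemma 9 with $\delta=h/C$ gives (R3). The same properties hold over any fixed subinterval of $I$.

Fix $k\ge0$. By (S1), outside a finite subset of $I$, the features $\Phi_j\circ f^k$ have nonzero $t$-derivatives and nonzero pairwise Jacobians at $(t,0)$. Near any remaining interior point, rescale $t$ and reparametrize each feature so that it equals $t$ on $y=0$. Proposition 5 gives a good box for $\mu$ containing $\Phi(f^k(t,0))$, with sides in the sets $\Phi_j(\Lambda)$. By (S2), these sides cover all but countably many points of each $\Phi_j(\Lambda)$. Countably many of the boxes suffice.

It remains to check absolute continuity of the marginals. Almost every $x$ has infinitely many backward iterates in $\mathcal P$. The graphs $g_{a,m}$ converge uniformly to zero, so $\overline{W(x)}$ contains an arc of $W^u(\mathcal O)$. By (S1), no feature is constant on $W(x)$. Analyticity and (P1) now give absolute continuity. Lemma 6 proves (i).

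*Case (b).* Consider one of the families of cubes $\iota_b$ in (P1). For almost every $(b,t)$, leafwise independence lets us choose small rational vectors $e,e'$ such that the square

$$t+[-1,1]e+[-1,1]e'$$

lies in the cube and, throughout the square, the pulled-back features satisfy

$$d\Phi_j(e)\ne0,\qquad d\Phi_i\wedge d\Phi_j(e,e')\ne0.$$

Lebesgue measure on a square satisfies (R1)–(R3). Take $\nu_\rho$ uniform on the constants in $[\rho,2\rho]$, and take $g_i=g+ih/N$ with $g$ uniform on $[\rho,3\rho/2]$. Proposition 5 gives a box $J$ containing $\Phi(\iota_b(t))$ that is good for this square. We take its endpoints rational and its constant $C$ an integer.

There are countably many choices of $(e,e',J,C)$. Discard those whose class of points $(b,t)$ has outer measure zero, and fix one of the others. Let $\varepsilon_{b,t}(\psi)$ be the $L^2$ norm of $K\psi$ on the square. Integrating over all $(b,t)$ whose square lies in the cube, Fubini's theorem gives

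$$\int\varepsilon_{b,t}(\psi)^2\le C'\|K\psi\|_{L^2(\mu)}^2.$$

By Markov's inequality, the class contains a point with $\varepsilon_{b,t}(\psi)\le C''\|K\psi\|_{L^2(\mu)}$, where $C''$ is independent of $\psi$. This proves (G1) for $\mu$. If $\|K\psi^k\|_{L^2(\mu)}\to0$, then along a subsequence $\varepsilon_{b,t}(\psi^k)\to0$ almost everywhere, and hence at some point of the class. This proves (G2).

Thus $\Phi(x)$ lies in one of countably many good boxes for almost every $x$. Their sides lie in the sets $\Phi_j(\Lambda)$. The marginals are absolutely continuous by (P1) and leafwise independence. Lemma 6 again proves (i).

*Conclusion (ii).* Thickness gives $\mu(\Omega)=1$. Each component of $\Omega$ has positive measure. For an analytic null tuple $\theta$, the analytic function $K\theta$ therefore vanishes on $\Omega$. Each feature is a submersion near $D$, so

$$\|K\psi\|_{L^2(D)}=\|K(\psi-\theta)\|_{L^2(D)}\le C\sum_j\|\psi_j-\theta_j\|_{L^2(\Phi_j(D))}.$$

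Apply (i) with $D_j=\Phi_j(D)$. ∎

### Proof of Corollary 2

The restrictions to $\Lambda$ of $F$ and of $KS$ span a finite-dimensional space. Apply the ergodic theorem to products of elements of a basis. On this space, the ratio of the empirical norm to the $L^2(\mu)$ norm tends uniformly to one. Hence

$$\|K\psi^T-F\|_{L^2(\mu)}\le(1+o(1))\min_{\psi\in S}\|K\psi-F\|_{L^2(\mu)}.$$

Apply (3) to $\psi^T-\psi^*$. ∎

### Proof of Theorem 3

We use the saddle chart. Let $g_0\in\mathcal B$ be real on real points, and put $g_m=\mathcal G^mg_0$. An *exponential polynomial* is a finite sum $\sum a_{z,l}m^lz^m$ with $z\in\mathbb C\setminus\{0\}$ and $l\ge0$.

**Lemma 10.** *For every $r>0$, there is an exponential polynomial $e_m$, with bounded holomorphic coefficients, such that $\|g_m-e_m\|=O(r^m)$.*

*Proof.* Write $g_{m+1}=\mathcal Dg_m+R(g_m)$, where $\mathcal D$ is compact and $R$ is holomorphic and vanishes to second order. The claim holds for $r=\kappa$.

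Suppose that it holds for some $r\le\kappa$. Then $e_m=O(\kappa^m)$ and $R(g_m)=R(e_m)+O((\kappa r)^m)$. Taylor expansion shows that $R(g_m)$ is an exponential polynomial up to $O((\kappa r)^m)$.

Every nonzero spectral value of $\mathcal D$ is isolated and has a finite-dimensional spectral subspace. So the linear recurrence with exponential polynomial forcing has an exponential polynomial solution. Subtracting it from $g_m$ leaves a sequence satisfying

$$x_{m+1}=\mathcal Dx_m+O((\kappa r)^m).$$

Choose $r'\in(\kappa r,\sqrt\kappa\,r)$ that is not the modulus of an eigenvalue. On the spectral subspace inside $|z|=r'$, forward summation gives $x_m=O(r'^m)$. On the finite-dimensional complement, summation from infinity gives $x_m=\mathcal D^mx+O(r'^m)$ for some $x$. The claim therefore holds for $r'$, and we iterate. ∎

Let $H$ be analytic near a real point $(t_0,0)$ with $|t_0|\le1$. By Lemma 10 and Taylor's formula, $H(t,g_m(t))$ has a unique asymptotic expansion in the terms $m^lz^m$. Its coefficients are analytic in $t$, and the expansion holds with all $t$-derivatives.

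Call $H$ *negligible* at $(t_0,0)$ if all these coefficients vanish near $t_0$. Equivalently, $H(t,g_m(t))=O(r^m)$ uniformly near $t_0$, for every $r>0$. Negligible germs form an ideal, and a germ is negligible if one of its powers is.

**Lemma 11.** *If $G$ is negligible at $q$, then $G(t,g_m(t))$ vanishes near $t=0$ for all large $m$.*

*Proof.* The ring of analytic germs at $q$ is Noetherian. So some $G\circ\hat f^{-M}$, with $M\ge1$, lies in the ideal generated by the $G\circ\hat f^{-l}$ for $0\le l<M$. Consequently $S=\sum_{l<M}|G\circ\hat f^{-l}|$ satisfies $S(z)\le CS(\hat fz)$ near $q$.

Fix a large $m$, and let $z=(t,g_m(t))$. Since $\{t=0\}$ is invariant, there is $C'$ such that $z,\dots,\hat f^kz$ stay near $q$, on successive graphs, whenever $|t|\le e^{-C'k}$. For these $t$ and every $r>0$,

$$|G(z)|\le C^kS(\hat f^kz)=O(C^kr^k).$$

Thus the analytic function $G(t,g_m(t))$ vanishes to infinite order at $0$. ∎

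*Proof of the theorem.* Fix $k\ge0$ and write $\Phi$ for $\Phi\circ f^k$ in the saddle chart. By (S1), the functions $\phi_j(t)=\Phi_j(t,0)$ are nonconstant. Choose a diameter of the unit ball on which they are all nonconstant. Such diameters are dense. Write $t=(s,t')$, so that this diameter is $\{|s|\le1,\ t'=0\}$.

*Step 1: choice of a leaf.* For $i<j$, the plane curve germ $s\mapsto(\phi_i(s,0),\phi_j(s,0))$ at $s=0$ satisfies a nonzero analytic equation $\Gamma_{ij}=0$. By pairwise independence,

$$G=\prod_{i<j}\Gamma_{ij}(\Phi_i,\Phi_j)$$

is a nonzero analytic function near $q$. Its zero set is $\mu$-null. By (P1) and (P3), we can take $g_0\in\mathcal B$ from a leaf in all of whose iterates this zero set has volume zero. The graphs $g_m$ lie in $\Lambda$. By Lemma 11, $G$ is not negligible at $q$.

*Step 2: differential equations for the edges.* Let $\psi$ be continuous with $K\psi=0$ on $\Lambda$. Put $v_{j,m}(t)=\Phi_j(t,g_m(t))-\phi_j(t)$. Then

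$$\sum_j\psi_j(\phi_j+v_{j,m})=0\qquad\text{for all }m.$$

Work where all the $\partial_s\phi_j$ are nonzero, and expand by Taylor's formula as distributions in $s$. As in Step 1 of Proposition 5, the remainder of order $d$ is $O(\kappa^{dm})$ against each test function. Uniqueness of the expansion gives, for each $(z,l)$,

$$\sum_{j,d}a_{jd}^{z,l}(t)\,\psi_j^{(d)}(\phi_j(t))=0. \tag{12}$$

Here $a_{jd}^{z,l}$ is the coefficient of $m^lz^m$ in $v_{j,m}^d/d!$. It vanishes when $\kappa^d<|z|$, so the sum is finite.

Each term in (12) is smooth in $t'$ with values in distributions in $s$. Take all $t'$-derivatives and set $t'=0$. For the functions $w_j(s)=\psi_j(\phi_j(s,0))$, we obtain a family of equations

$$\sum_jQ_jw_j=0,\qquad Q_j\in\mathcal R=\mathbb K[\partial_s], \tag{13}$$

where $\mathbb K$ is the field of functions meromorphic near $[-1,1]$. The operators do not depend on $\psi$.

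Let $\mathcal M$ be the quotient of the left module $\mathcal R^N$ by the submodule generated by the rows $(Q_j)$. The ring $\mathcal R$ is a left and right Euclidean domain. Hence $\mathcal M$ is the direct sum of a torsion module and a free module [22].

*Step 3: the free part is zero.* Otherwise there is a nonzero homomorphism $\mathcal M\to\mathcal R$. It gives operators $P_j=\sum_{d<d_0}p_{jd}\partial_s^d$, not all zero, with $\sum_jQ_jP_j=0$ for every row. Thus $w_j=P_jh$ solves (13) for every polynomial $h$.

Choose $s_0$ near $0$ such that all the $p_{jd}$ are regular at $s_0$, one of them is nonzero there, and all $\partial_s\phi_j(s_0,0)\ne0$. Near $x_0=(s_0,0,0)$, define $\tau_j=\phi_j(\cdot,0)^{-1}\circ\Phi_j$ and

$$H_h=\sum_j(P_jh)\circ\tau_j=\sum_{j,\,d<d_0}p_{jd}(\tau_j)\,h^{(d)}(\tau_j).$$

The expansion coefficients of $H_h$ are the left sides of (12) for the corresponding analytic edges. By (13), they vanish with all $t'$-derivatives on $t'=0$. They are analytic, so $H_h$ is negligible at $x_0$.

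Take $h=1,s,\dots,s^{Nd_0-1}$. The matrix $(h^{(d)}(\tau_j))$ is a confluent Vandermonde matrix. Its determinant is a nonzero constant times $\prod_{i<j}(\tau_j-\tau_i)^{d_0^2}$. One of the $p_{jd}(\tau_j)$ is a unit, so Cramer's rule shows that $\prod_{i<j}(\tau_j-\tau_i)$ is negligible at $x_0$.

The two-variable function $\Gamma_{ij}(\phi_i(s,0),\phi_j(\tilde s,0))$ vanishes on $s=\tilde s$. Hence $\Gamma_{ij}(\Phi_i,\Phi_j)$ is divisible by $\tau_j-\tau_i$, and $G$ is negligible at $x_0$. The expansion coefficients of $G$ are analytic on a ball containing both $0$ and $(s_0,0)$. So $G$ is negligible at $q$, contradicting Step 1.

*Step 4: conclusion.* The module $\mathcal M$ is therefore torsion. For each $j$, a finite combination of the equations (13) gives a nonzero scalar differential equation for $w_j$, with meromorphic coefficients independent of $\psi$. Hence $w_j$ is analytic outside a fixed finite set.

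Let $k$ vary, and use a countable dense set of admissible diameters for each $k$. Their images under $\phi_j$ are intervals through $\phi_j(0)$, and they cover the interior of the image of the ball. By (S2), we obtain open sets $O_j$ with countable complements in $\Phi_j(\Lambda)$, on which every continuous null tuple is analytic.

Thickness gives $\mu(\Omega)=1$. On each component of $\Omega$, the function $K\psi$ is analytic and vanishes on a set of positive $\mu$-measure. By thickness, it vanishes identically. ∎

### Proof of Theorem 4

The leaves are surfaces, so $\mu$ is thick by Lemma 7. Take two independent monomials, and let $(a,b,c)\ne0$ be orthogonal to their exponent vectors. Off the coordinate planes, the common kernel of their differentials is spanned by $Y=(ax,by,cz)$.

Suppose that leafwise independence fails on a set of positive measure. By (P1) and analyticity, $Y$ is tangent to a positive-measure set of leaves. The field $X$ is also tangent to them, and hence so is

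$$[Y,X]=\big(\sigma(b-a)y,\ r(a-b)x-(a+c-b)xz,\ (a+b-c)xy\big).$$

By thickness, the polynomial $\Delta=\det(X,Y,[Y,X])$ vanishes identically. On $z=0$,

$$\Delta=xy\big[ra(c-2b)x^2+\sigma b(2a-c)y^2+(a+b-c)(a-\sigma b)xy\big].$$

If exactly one of $a,b$ is zero, the first two coefficients force $c=0$, and then the third is nonzero. So $(a,b,c)$ is proportional to $(0,0,1)$ or $(1,1,2)$. In both cases $a=b$, and on $y=0$,

$$\Delta=c(\beta a-\sigma c)\,x^2z^2.$$

This is nonzero because $\sigma\ne0$ and $\beta\ne2\sigma$. The contradiction proves leafwise independence.

Now let $\theta$ be an analytic null tuple for $(x,y,z,xy,xz,yz)$, so that $K\theta=0$ on $\Omega$. Put $\mathsf D=s\,d/ds$. Applying $(x\partial_x)(y\partial_y)$ gives $\mathsf D^2\theta_{xy}=0$, and the other two products are treated in the same way. Applying $(x\partial_x)^2$ then gives $\mathsf D^2\theta_x=0$, and likewise for $y$ and $z$. These identities hold on the dense subsets $\Phi_j(\Omega)$ of $O_j$, and hence on $O_j$. Their local solutions are $a\log|s|+b$.

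Finally, let $\psi$ be the difference between a $C^2$ exact fit and the true linear edges. By Theorem 1(i), $\mathsf D^2\psi_j=0$ on $O_j$, and therefore on its closure $\Phi_j(\Lambda)$. This set is an interval containing $0$, because $\Lambda$ is connected and contains the origin. Thus $s\psi_j'(s)$ is constant and vanishes at $0$. Each $\psi_j$ is constant on its observed range. ∎
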